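# On the convergence of Bregman extragradient schemes with steep kernels on polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Jolaoso and Aphane for the Bregman subgradient extragradient method with Armijo line search excludes kernels, such as the entropy, whose gradient is unbounded at the boundary of the feasible set. We treat such kernels without changing the method. Consider a solvable variational inequality on a finite-dimensional polyhedron, and a strongly convex, essentially smooth kernel whose gradient is locally Lipschitz in the interior of its domain. We prove that the whole sequence of iterates converges to a solution in three cases: the operator is continuous and monotone, and the kernel is Hölder on the polyhedron; the operator is pseudo-monotone, and the Hölder exponents of the operator and the kernel have sum greater than one; or the operator is pseudo-monotone and Dini continuous, and the kernel is log-Lipschitz. No uniqueness, strict complementarity, averaging, anchoring or lower bound on the stepsizes is needed. The feasible set may have an additional closed convex factor in a reflexive Banach space, with a differentiable kernel bounded on bounded sets, if the operator is uniformly continuous on bounded sets and of class $(S)_+$. An example shows that pseudo-monotonicity cannot be weakened to the requirement that every solution be a Minty solution.

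**MSC:** 65K15; 47J25; 90C33

**Keywords:** Variational inequality; Pseudo-monotone operator; Extragradient method; Line search; Bregman distance; Boundary solution

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A$ be an operator with values in $E^*$. This paper concerns the *variational inequality* (VI)
$$\text{find } x^\dagger\in C \text{ such that }\quad \langle Ax^\dagger,y-x^\dagger\rangle\ge0\quad\forall y\in C. \tag{1.1}$$
Its solution set is denoted by $VI(C,A)$.

Korpelevich's extragradient method [12] solves monotone Lipschitz problems with two projections per iteration. Khobotov [11] introduced a line search that dispenses with the Lipschitz constant. Censor, Gibali and Reich [1] replaced the second projection by a projection onto a half-space. Nemirovski [14] replaced the Euclidean distance by the Bregman distance of a kernel $f$ and estimated the error of the averaged iterates.

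Jolaoso and Aphane [10] combined these devices in the scheme
$$\begin{cases} y_n=\Pi_C\nabla f^*(\nabla f(x_n)-\alpha_nAx_n),\\ x_{n+1}=\Pi_{T_n}\nabla f^*(\nabla f(x_n)-\alpha_nAy_n).\end{cases} \tag{1.2}$$
Here $\Pi$ is the Bregman projection, $T_n\supset C$ is a half-space, and $\alpha_n$ comes from an Armijo search. Their Theorem 3.5 asserts weak convergence for pseudo-monotone, weakly sequentially continuous operators, provided $\liminf\alpha_n>0$. They obtain strong convergence by adding a Halpern anchor. In both results the kernel is differentiable and bounded on bounded subsets of the whole space.

This hypothesis leaves out the standard reason for using Bregman distances. The entropy $\sum x_i\log x_i$ gives explicit projections onto the simplex, and it is used in [10, Example 4.3]. However, it is *steep*: its gradient is unbounded at the boundary. The usual proof shows that a cluster point is a fixed point of the update, and therefore a solution. For the entropy every vertex of the simplex is a fixed point, whatever $A$ may be, so that proof breaks down.

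The non-Lipschitz results of Dang and Lan [6] and of Wang, Liu and Yang [20] rely on a smooth kernel or on Hilbert geometry. For steep kernels, the classical results on proximal methods assume paramonotonicity [2, 19]. Daskalakis and Panageas [7] and Wei et al. [21] proved convergence of the optimistic entropic method for matrix games with a unique equilibrium. The results of Hsieh, Antonakopoulos and Mertikopoulos [9] for variationally stable games need strict stability or a kernel that is subdifferentiable on the whole feasible set. Mertikopoulos et al. [13] studied saddle-point problems whose solutions satisfy the Minty inequality. Recent work on Bregman methods for minimization includes [3, 4].

The closest result known to us is a preprint of Orabona [16], on the optimistic entropic method with a small constant step for smooth convex–concave problems, without a uniqueness assumption. We have not been able to compare proofs, and we claim no priority for that case.

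In this paper we prove convergence of (1.2) itself for steep kernels on polyhedra (Theorem 3.8). The polyhedron is arbitrary and the kernel need not be separable. In finite dimensions, with the entropy on a polytope, the result covers every continuous monotone operator and every Dini continuous pseudo-monotone operator, without the hypothesis $\liminf\alpha_n>0$. In infinite dimensions we allow steepness in finitely many variables, and we assume that $A$ is uniformly continuous on bounded sets and of class $(S)_+$. For Lipschitz operators the proof also applies to the single-call method of [8, 15] (Theorem 3.10).

The main step is an estimate that runs backwards in time. Near a cluster point, $\nabla f(x_n)$ grows along every feasible descent direction, but it stays bounded above along those directions. Long before the iterates leave a neighborhood of that point, these components must therefore be very negative. This keeps the iterates so close to a region where the Fejér inequality holds that they cannot leave at all.

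## 2 Preliminaries

Let $E=E_0\times E_1$, where $E_0$ is a reflexive Banach space and $E_1$ is a finite-dimensional normed space. Either factor may be $\{0\}$. We write $x=(x^0,x^1)$, put $\|x\|^2=\|x^0\|^2+\|x^1\|^2$, and identify $E_1$ with $\{0\}\times E_1$. The feasible set is
$$C=C_0\times C_1,$$
where $C_0$ is nonempty, closed and convex, and $C_1$ is a nonempty polyhedron.

To treat two versions of the method together, we fix $X=E$ or $X=C$. The kernel is $f(x)=f_0(x^0)+f_1(x^1)$, and
$$D_f(v,x)=f(v)-f(x)-\langle\nabla f(x),v-x\rangle .$$
Put $U_1=\operatorname{int}\operatorname{dom}f_1$ and $U=E_0\times U_1$. We assume throughout:

- **(F1)** $f_0:E_0\to\mathbb R$ is convex, Gâteaux differentiable and bounded on bounded sets.
- **(F2)** $f_1$ is proper, lower semicontinuous, convex and essentially smooth, that is, differentiable on $U_1$ and without subgradients elsewhere. Also $C_1\subset\operatorname{dom}f_1$ and $C_1\cap U_1\ne\emptyset$.
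- **(F3)** $D_f(v,x)\ge\frac12\|v-x\|^2$ for $v\in X\cap\operatorname{dom}f$ and $x\in X\cap U$.

By (F1), $f_0$ is Lipschitz and $\nabla f_0$ is bounded on bounded sets. We shall use the identity
$$D_f(v,x)=D_f(v,y)+D_f(y,x)+\langle\nabla f(y)-\nabla f(x),v-y\rangle. \tag{2.1}$$

The operator $A$ is *pseudo-monotone* on $C$ if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for $x,y\in C$. Every $p\in VI(C,A)$ is then a *Minty solution*: $\langle Ay,y-p\rangle\ge0$ for all $y\in C$.

The operator is of *class $(S)_+$* on $C$ if $y_k\in C$, $y_k\rightharpoonup y$ and $\limsup\langle Ay_k,y_k-y\rangle\le0$ imply $y_k\to y$. This is automatic if $\dim E_0<\infty$ or $C_0$ is compact.

A *modulus* is a nondecreasing function $\omega:[0,1]\to[0,\infty)$ with $\omega(0)=\omega(0+)=0$. A map is locally *$\sigma$-Hölder*, *log-Lipschitz* or *Dini continuous* if, near each point, it has a modulus of continuity satisfying, respectively,
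$$\omega(s)=Ms^\sigma\ \ (0<\sigma\le1),\qquad \omega(s)=Ms\log(e/s),\qquad \int_0^1\frac{\omega(s)}s\,ds<\infty .$$

The next three lemmas are standard.

**Lemma 2.1.** *Let $Z$ be closed and convex with $C\subset Z\subset X$, and let $\xi\in E^*$. Then $f-\xi$ has a unique minimizer $x=Q_Z\xi$ on $Z$. It is characterized by $x\in Z\cap U$ and*
$$\langle\xi-\nabla f(x),v-x\rangle\le0\quad\forall v\in Z. \tag{2.2}$$
*If $x'=Q_Z\xi'$, then*
$$\|x-x'\|^2\le D_f(x,x')+D_f(x',x)\le\langle\xi-\xi',x-x'\rangle. \tag{2.3}$$
*In particular, $Q_Z$ is $1$-Lipschitz.*

*Proof.* By (F3), $f-\xi$ is coercive on $Z$, so a minimizer exists by reflexivity. The function $f$ is continuous at a point of $Z$. The subdifferential sum rule and (F2) therefore give the characterization. Adding two instances of (2.2) gives (2.3) and uniqueness. □

In the notation of (1.2), $Q_Z=\Pi_Z\nabla f^*$.

**Lemma 2.2** (cf. [10, 14]). *Let $x\in X\cap U$, $\alpha>0$ and $g,h\in E^*$. Put*
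$$y=Q_C(\nabla f(x)-\alpha g),\qquad T=\{v:\langle\nabla f(x)-\alpha g-\nabla f(y),v-y\rangle\le0\},$$
*and $x^+=Q_{T\cap X}(\nabla f(x)-\alpha h)$. Then $C\subset T$, $y=Q_{T\cap X}(\nabla f(x)-\alpha g)$, and for every $v\in C$,*
$$D_f(v,x^+)\le D_f(v,x)-\alpha\langle h,y-v\rangle-D_f(y,x)-D_f(x^+,y)+\alpha\langle h-g,y-x^+\rangle. \tag{2.4}$$

*Proof.* The first two assertions follow from (2.2). By (2.1), (2.2) and $x^+\in T$,
$$D_f(v,x)\ge D_f(v,x^+)+D_f(x^+,x)+\alpha\langle h,x^+-v\rangle,$$
$$D_f(x^+,x)\ge D_f(x^+,y)+D_f(y,x)+\alpha\langle g,y-x^+\rangle .$$
Adding these inequalities gives (2.4). □

**Lemma 2.3.** *For $\bar z\in C_1$ there are $r_0>0$, $\kappa\ge1$ and finitely many unit vectors $e_i\in E_1$, generating a convex cone $G$, with the following properties.*

1. *The sets $C_1$ and $\bar z+G$ coincide in the closed ball of radius $r_0$ about $\bar z$.*
2. *Every $d\in G$ can be written as $\sum t_ie_i$ with $t_i\ge0$ and $\sum t_i\le\kappa\|d\|$.*

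*Proof.* Let $G$ be the cone defined by the constraints active at $\bar z$. It satisfies (1), and it is finitely generated by the Minkowski–Weyl theorem. By Carathéodory's theorem, each $d\in G$ is a nonnegative combination of linearly independent generators. There are finitely many such families, which gives (2). □

## 3 Main results

In addition to (F1)–(F3), we impose the following conditions.

- **(B1)** $A$ is pseudo-monotone on $C$, and $VI(C,A)\neq\emptyset$.
- **(B2)** $A:X\cap\operatorname{dom}f\to E^*$ is uniformly continuous on bounded sets.
- **(B3)** $A$ is of class $(S)_+$ on $C$.
- **(B4)** One of the following holds, where the properties of $f_1$ refer to $C_1$ and those of $A$ to $C$:
  - (a) $f_1$ is locally Hölder, and $A=\varphi B$ with $B$ monotone and $\varphi>0$ continuous;
  - (b) $f_1$ is locally $\sigma$-Hölder, $A$ is locally $\nu$-Hölder, and $\sigma+\nu>1$;
  - (c) $f_1$ is locally log-Lipschitz and $A$ is locally Dini continuous;
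  - (d) $f_1$ is locally Lipschitz.

Since its domain is convex, $A$ is bounded on bounded sets by (B2). In finite dimensions, (B2) and (B3) hold whenever $A$ is continuous on $X\cap\overline{\operatorname{dom}f}$. Case (d) includes $E_1=\{0\}$, the setting of [10].

**Algorithm 3.1.**

**Step 0.** Choose $\gamma>0$, $l,\mu\in(0,1)$ and $x_1\in X\cap U$. Set $n=1$.

**Step 1.** Put $\xi_n=\nabla f(x_n)$ and $g_n=Ax_n$. Let $\alpha_n$ be the first of the numbers $\gamma,\gamma l,\gamma l^2,\dots$ for which
$$y_n=Q_C(\xi_n-\alpha_ng_n) \tag{3.1}$$
satisfies
$$\alpha_n\|Ax_n-Ay_n\|\le\mu\|x_n-y_n\|. \tag{3.2}$$

**Step 2.** Compute
$$T_n=\{v:\langle\xi_n-\alpha_ng_n-\nabla f(y_n),v-y_n\rangle\le0\},\qquad x_{n+1}=Q_{T_n\cap X}(\xi_n-\alpha_nAy_n). \tag{3.3}$$
Increase $n$ by one and go to Step 1.

*Remark 3.2.* For $X=E$ this is Algorithm 3.1 of [10], with the stopping rule omitted and the misprint $\alpha_nx_n$ in the definition of $T_n$ corrected. For $X=C$ it is the prox-method of [14] with Khobotov's line search.

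**Lemma 3.3.** *Assume (B2), and let $\nabla f$ be locally Lipschitz on $U$.*

(i) *Suppose that $u_k\in X\cap U$, $u_k\to\bar x\in U$ and $0<\beta_k\to0$. If $w_k=Q_C(\nabla f(u_k)-\beta_kAu_k)$ satisfies $\|u_k-w_k\|=o(\beta_k)$, then $\bar x\in VI(C,A)$.*

(ii) *The search in Step 1 terminates.*

*Proof.* (i) We have $w_k\to\bar x$, so $\bar x\in C$. For $v\in C$, (2.2) gives
$$\langle Au_k,v-w_k\rangle\ge\beta_k^{-1}\langle\nabla f(u_k)-\nabla f(w_k),v-w_k\rangle .$$
The right side tends to zero, and the assertion follows.

(ii) Suppose that all trials $\beta_k=\gamma l^k$ fail, and denote the trial points by $w_k$. They converge to $Q_C\xi_n$. If $x_n\notin C$, the left side of (3.2) tends to zero while the right side is at least $\mu\operatorname{dist}(x_n,C)$, a contradiction. If $x_n\in C$, then $w_k\to x_n$, and failure of (3.2) gives $\|x_n-w_k\|=o(\beta_k)$. By (i), $x_n$ is a solution. But then $w_0=x_n$ by (2.2), and the first trial succeeds. □

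The next lemma shows that the speed of the iterates tends to zero when time is measured by $\sum\alpha_n$, even if the stepsizes tend to zero.

**Lemma 3.4.** *Assume (B1) and (B2), and suppose that every search terminates. Then $\{x_n\}$ is bounded, $D_f(y_n,x_n)\to0$, and*
$$D_f(v,x_{n+1})\le D_f(v,x_n)-\alpha_n\langle Ay_n,y_n-v\rangle\quad\forall v\in C. \tag{3.4}$$
*Moreover, there are numbers $\varepsilon_n\to0$ such that*
$$\|y_m-y_n\|\le\varepsilon_n\sum_{j=n}^m\alpha_j\quad\text{for all } m\ge n. \tag{3.5}$$

*Proof.* By (3.2) and (F3),
$$\alpha_n\langle Ay_n-Ax_n,y_n-x_{n+1}\rangle\le\mu\,[D_f(y_n,x_n)+D_f(x_{n+1},y_n)].$$
Hence (2.4) gives (3.4), with the additional term $-(1-\mu)D_f(y_n,x_n)$ on the right. Taking $v\in VI(C,A)$ shows that $\{x_n\}$ is bounded and $\sum D_f(y_n,x_n)<\infty$.

It follows that $x_n-y_n\to0$ and $\Delta_n:=\|Ax_n-Ay_n\|\to0$. Applying (2.3) on $T_n\cap X$, we obtain
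$$\|x_{n+1}-y_n\|\le\alpha_n\Delta_n,\qquad D_f(y_n,x_{n+1})\le\alpha_n^2\Delta_n^2. \tag{3.6}$$

We claim that $\|x_n-y_n\|=o(\alpha_n+\alpha_{n-1})$. This is clear along subsequences on which $\alpha_n$ is bounded away from zero. It therefore suffices to consider a subsequence on which $\alpha_n\to0$. For its large indices, the step $\bar\alpha_n=\alpha_n/l$ was rejected. Let $\bar y_n$ be the corresponding trial point. Since $Q_C$ is $1$-Lipschitz, $\bar y_n-y_n\to0$, and so $Ax_n-A\bar y_n\to0$. The rejection now gives
$$\|x_n-\bar y_n\|=o(\bar\alpha_n). \tag{3.7}$$

The points $y_n$ and $\bar y_n$ minimize $D_f(\cdot,x_n)+\alpha\langle Ax_n,\cdot\rangle$ on $C$ for $\alpha=\alpha_n$ and $\alpha=\bar\alpha_n$, respectively. Comparing the two minimum properties gives $\langle Ax_n,\bar y_n-y_n\rangle\le0$, and then $D_f(y_n,x_n)\le D_f(\bar y_n,x_n)$. Comparing $\bar y_n$ with $y_{n-1}\in C$ and using (3.6) and (3.7), we get
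$$\tfrac12\|x_n-y_n\|^2\le D_f(y_{n-1},x_n)+\bar\alpha_n\|Ax_n\|\,\|y_{n-1}-\bar y_n\|=o\big((\alpha_n+\alpha_{n-1})^2\big).$$
This proves the claim. Together with (3.6), it yields $\|y_n-y_{n-1}\|=o(\alpha_n+\alpha_{n-1})$. Summation gives (3.5). □

Condition (B4) is used through the continuity of $f_1$ on $C_1$ and through the following lemma.

**Lemma 3.5.** *Assume (B1), (B2) and (B4), and let $\bar x\in C$. There are $r_1\in(0,\frac12]$ and moduli $\omega,\theta$ such that, for $y,y'\in C$ within distance $r_1$ of $\bar x$,*
$$|f_1(y^1)-f_1(y'^1)|\le\omega(\|y-y'\|), \tag{3.8}$$
$$\langle A\bar x,y'-\bar x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-\bar x\rangle\ge-\theta(\|y-y'\|). \tag{3.9}$$
*They can be chosen so that the nonincreasing function $\rho(\tau)=\sup\{s\in[0,1]:\tau s\le\omega(s)\}$ satisfies*
$$\int_1^\infty\theta(\rho(\tau))\,d\tau<\infty. \tag{3.10}$$

*Proof.* Take $r_1$ small, and let $\omega$ be the local modulus of $f_1$ given by (B4). Suppose that $\langle A\bar x,y'-\bar x\rangle\ge0$. In case (a),
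$$\langle Ay,y-\bar x\rangle\ge\varphi(y)\langle B\bar x,y-\bar x\rangle\ge-\varphi(y)\|B\bar x\|\,\|y-y'\|,$$
so $\theta$ can be taken linear. In the other cases, pseudo-monotonicity gives $\langle Ay',y'-\bar x\rangle\ge0$. Therefore
$$\langle Ay,y-\bar x\rangle\ge\langle Ay-Ay',y'-\bar x\rangle+\langle Ay,y-y'\rangle .$$
We may thus take $\theta(s)=\omega_A(s)+M_As$, where $\omega_A$ is a local modulus of $A$ and $M_A$ is a local bound for $\|A\cdot\|$.

It remains to check (3.10). If $\omega(s)=Ms$, then $\rho(\tau)=0$ for $\tau>M$. If $\omega(s)=Ms^\sigma$ with $\sigma<1$, then $\rho(\tau)\le(M/\tau)^{1/(1-\sigma)}$. These estimates settle (a), (b) and (d). In case (c), $\rho(\tau)\le e^{1-\tau/M}$, and
$$\int_M^\infty\theta(e^{1-\tau/M})\,d\tau=M\int_0^1\frac{\theta(s)}s\,ds<\infty .\qquad□$$

The rest of the analysis serves two algorithms. We call a run of (3.1) and (3.3), with $\xi_n=\nabla f(x_n)$ and arbitrary $g_n\in E^*$, *admissible* if it has the following properties.

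- **(P1)** $0<\alpha_n\le\gamma$, $\sum\alpha_n=\infty$, the sequences $\{x_n\}$ and $\{g_n\}$ are bounded, and $D_f(y_n,x_n)\to0$.
- **(P2)** There are $\delta_n\ge0$ with $\sum\delta_n<\infty$ such that, for all $v\in C$,
$$D_f(v,x_{n+1})\le D_f(v,x_n)-\alpha_n\langle Ay_n,y_n-v\rangle+\delta_n .$$
- **(P3)** Estimate (3.5) holds with $\varepsilon_n\to0$.

For an admissible run, $x_n-y_n\to0$ and $x_{n+1}-y_n\to0$. Given $\Lambda>0$, let $m(n)$ be the first $m>n$ with $\sum_{j=n}^{m-1}\alpha_j\ge\Lambda$. Then
$$\|y_j-y_n\|\le\varepsilon_n(\Lambda+2\gamma)\quad\text{for } n\le j\le m(n). \tag{3.11}$$

**Lemma 3.6.** *Assume (B1)–(B4). For an admissible run there are $\bar x\in C$ and indices $n_k\to\infty$ such that $y_{n_k}\to\bar x$, $D_f(\bar x,x_{n_k})\to0$, and*
$$\langle A\bar x,(u-\bar x^0,0)\rangle\ge0\quad\forall u\in C_0. \tag{3.12}$$
*Moreover, with $r_0$ and $G$ given by Lemma 2.3 at $\bar x^1$, there is $M_1>0$ such that*
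$$\langle\xi_n,d\rangle\le M_1\|d\|\quad\text{whenever } d\in G \text{ and } \|y_n^1-\bar x^1\|\le r_0/2. \tag{3.13}$$

*Proof.* Choose a subsequence with $y_{n_k}\rightharpoonup\bar x\in C$. Then $y^1_{n_k}\to\bar x^1$.

Let $\|y_n^1-\bar x^1\|\le r_0/2$, and let $d\in G$ have norm $r_0/2$. Then $y_n+d\in C$, so the minimum property of $y_n$ gives
$$\langle\xi_n-\alpha_ng_n,d\rangle\le f_1(y_n^1+d)-f_1(y_n^1).$$
Since $f_1$ is continuous on $C_1$, the right side is uniformly bounded. This proves (3.13).

Next, we have
$$D_{f_1}(\bar x^1,x_n^1)=D_{f_1}(y_n^1,x_n^1)+f_1(\bar x^1)-f_1(y_n^1)+\langle\xi_n,y_n^1-\bar x^1\rangle .$$
By (P1) and (3.13), this nonnegative quantity tends to zero along $\{n_k\}$.

Fix $u\in C_0$ and put $v=(u,\bar x^1)$. By the last observation and (F1),
$$R:=\sup_kD_f(v,x_{n_k})+\sum_n\delta_n<\infty .$$
Summing (P2) over $n_k\le j<m(n_k)$ gives $\sum_j\alpha_j\langle Ay_j,y_j-v\rangle\le R$. By (3.11) and (B2), the inner products in this sum differ uniformly by $o(1)$ from the first one. Hence
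$$\limsup_k\langle Ay_{n_k},y_{n_k}-v\rangle\le R/\Lambda .$$
Since $\Lambda$ is arbitrary, this upper limit is nonpositive.

Taking $u=\bar x^0$ and using (B3), we obtain $y_{n_k}\to\bar x$. Taking arbitrary $u$ then gives (3.12). Finally, $x_{n_k}\to\bar x$, so $D_{f_0}(\bar x^0,x_{n_k}^0)\to0$ by (F1). □

**Proposition 3.7.** *Under (B1)–(B4), the sequences $\{x_n\}$ and $\{y_n\}$ of an admissible run converge in norm to a point of $VI(C,A)$.*

*Proof.* Take $\bar x$ from Lemma 3.6. Let $r_0,\kappa,e_i$ be given by Lemma 2.3 at $\bar x^1$, and let $r_1,\omega,\theta,\rho$ be given by Lemma 3.5. Put
$$N=\{i:\langle A\bar x,e_i\rangle<0\}.$$
This set may be empty. Suppose that $y_n\not\to\bar x$. Choose $c,r>0$ so small that:

- $\|y_n-\bar x\|>r$ for infinitely many $n$;
- $(2\kappa+2)r\le\min\{r_0,r_1\}$, and in particular $4r\le r_0$;
- $\langle Ay,e_i\rangle\le-c$ whenever $i\in N$, $y\in C$ and $\|y-\bar x\|\le2r$.

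We consider only indices beyond which $\|x_n-y_n\|\le r/2$ and $\|x_{n+1}-y_n\|\le r$. Call such an index $n$ *close* if $\|y_n-\bar x\|\le2r$.

*Claim 1. If $n$ is close and $i\in N$, then*
$$\langle\xi_{n+1},e_i\rangle\ge\langle\xi_n,e_i\rangle+c\alpha_n. \tag{3.14}$$

We first check that $x_{n+1}+re_i\in T_n\cap X$. If $X=C$, this follows from Lemma 2.3, because $x_{n+1}\in C$ lies within $3r$ of $\bar x$. If $X=E$, we use $y_n+re_i\in C\subset T_n$. It shows that the functional defining $T_n$ is nonpositive at $e_i$, so $T_n+re_i\subset T_n$.

Now (2.2) gives $\langle\xi_n-\alpha_nAy_n-\xi_{n+1},e_i\rangle\le0$, which implies (3.14).

For a close index $n$, write $y_n^1-\bar x^1=\sum t_ie_i$ as in Lemma 2.3, and set
$$s_n=\sum_{i\in N}t_i,\qquad y_n'=y_n-\sum_{i\in N}t_ie_i .$$
Then $\|y_n-y_n'\|\le s_n\le2\kappa r\le1$ and $\|y_n'-\bar x\|\le\min\{r_0,r_1\}$. By Lemma 2.3, $y_n'\in C$. By (3.12) and the definition of $N$, we have $\langle A\bar x,y_n'-\bar x\rangle\ge0$. Hence (3.9) gives
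$$\langle Ay_n,y_n-\bar x\rangle\ge-\theta(s_n). \tag{3.15}$$

*Claim 2. Let $M_2=M_1+\gamma\sup_j\|g_j\|$. Suppose that $n,\dots,m$ are all close, and put $\tau=\sum_{j=n}^{m-1}\alpha_j$. If $c\tau-M_2\ge1$, then*
$$s_n\le\rho(c\tau-M_2). \tag{3.16}$$

Apply (3.13) at the index $m$, and go back to $n$ by (3.14). This gives
$$\langle\xi_n-\alpha_ng_n,e_i\rangle\le M_2-c\tau\quad(i\in N).$$
The points $y_n$ and $y_n'$ have the same $E_0$-component. The minimum property of $y_n$ and (3.8) therefore yield
$$(c\tau-M_2)s_n\le\langle\xi_n-\alpha_ng_n,y_n'-y_n\rangle\le f(y_n')-f(y_n)\le\omega(s_n).$$
By the definition of $\rho$, this is (3.16).

*Claim 3. The assumption $y_n\not\to\bar x$ is false.*

By (3.10), we can fix $\Lambda$ with $c\Lambda-M_2\ge1$ and
$$\int_\Lambda^\infty\theta(\rho(c\tau-M_2))\,d\tau<\frac{r^2}{16}.$$
By Lemma 3.6 there are arbitrarily large indices $a$ with
$$\|y_a-\bar x\|\le r,\qquad D_f(\bar x,x_a)+\sum_{n\ge a}\delta_n<\frac{r^2}{16}.$$
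Choose one so large that $\varepsilon_n(\Lambda+3\gamma)\le r$ for all $n\ge a$. Let $b>a$ be the first index with $\|y_b-\bar x\|>r$, and put $m=m(b)$. By (P3), $\|y_j-y_{b-1}\|\le r$ for $b\le j\le m$. Thus all the indices $a,\dots,m$ are close.

Put $\tau_n=\sum_{j=n}^{m-1}\alpha_j$. Then $\tau_b\ge\Lambda$ and $\tau_n-\tau_{n+1}=\alpha_n$. Since $\theta\circ\rho$ is nonincreasing, (3.16) gives
$$\sum_{n=a}^{b-1}\alpha_n\theta(s_n)\le\sum_{n=a}^{b-1}\int_{\tau_{n+1}}^{\tau_n}\theta(\rho(c\tau-M_2))\,d\tau<\frac{r^2}{16}.$$
Summing (P2) with $v=\bar x$ and using (3.15), we obtain $D_f(\bar x,x_b)<r^2/8$. On the other hand, $\|x_b-\bar x\|\ge r/2$, so (F3) gives $D_f(\bar x,x_b)\ge r^2/8$. This contradiction shows that $y_n\to\bar x$, and hence $x_n\to\bar x$.

*Claim 4. The limit is a solution.*

For $v\in C$, the partial sums of $\sum\alpha_n\langle Ay_n,y_n-v\rangle$ are bounded above by (P2). The inner products converge to $\langle A\bar x,\bar x-v\rangle$, and $\sum\alpha_n=\infty$. Therefore $\langle A\bar x,\bar x-v\rangle\le0$. □

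We can now prove the main theorem.

**Theorem 3.8.** *Assume (F1)–(F3), (B1)–(B4), and one of the following:*

(i) *$\nabla f$ is locally Lipschitz on $U$;*

(ii) *every search terminates and $\sum\alpha_n=\infty$.*

*Then Algorithm 3.1 is well defined, and $\{x_n\}$ and $\{y_n\}$ converge in norm to the same point of $VI(C,A)$.*

*Proof.* In case (i), the searches terminate by Lemma 3.3. If $\sum\alpha_n=\infty$, the run is admissible by Lemma 3.4, and Proposition 3.7 applies.

It remains to treat case (i) when $\sum\alpha_n<\infty$. By (3.5), $\{y_n\}$ is Cauchy, so $x_n$ and $y_n$ tend to some $\bar x\in C$. Fix $w\in C\cap U$. By (3.4), the sequence $D_f(w,x_n)$ is bounded. For small $d\in E_1$, the inequality $D_f(w+d,x_n)\ge0$ reads
$$\langle\xi_n,d\rangle\le f(w+d)-f(w)+D_f(w,x_n).$$
Thus $\{\nabla f_1(x_n^1)\}$ is bounded. Any of its cluster points is a subgradient of $f_1$ at $\bar x^1$, so $\bar x\in U$ by (F2). Since $\alpha_n\to0$, estimate (3.7) holds along the whole sequence. Lemma 3.3(i) now gives $\bar x\in VI(C,A)$. □

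We turn to the Bregman version [8, 15] of Popov's method [18], which evaluates $A$ once per iteration.

**Algorithm 3.9.**

**Step 0.** Choose $\alpha>0$, $x_1\in X\cap U$ and $y_0\in C\cap U$. Set $n=1$.

**Step 1.** Compute $y_n$ and $x_{n+1}$ by (3.1) and (3.3), with $\xi_n=\nabla f(x_n)$, $\alpha_n=\alpha$ and $g_n=Ay_{n-1}$. Increase $n$ by one and repeat.

**Theorem 3.10.** *Assume (F1)–(F3) and (B1)–(B4). If $A$ is $L$-Lipschitz on $C$ and $\alpha L<\sqrt2-1$, then the iterates of Algorithm 3.9 converge in norm to a point of $VI(C,A)$.*

*Proof.* We use the customary estimate for this method. The triangle inequality, Young's inequality and (F3) give
$$\|y_n-y_{n-1}\|\,\|x_{n+1}-y_n\|\le(1+\sqrt2)D_f(y_n,x_n)+D_f(x_n,y_{n-1})+\sqrt2\,D_f(x_{n+1},y_n).$$
Put $\delta_n=\alpha LD_f(x_n,y_{n-1})$ and $\eta=1-(1+\sqrt2)\alpha L>0$. By (2.4), for $v\in C$,
$$D_f(v,x_{n+1})+\delta_{n+1}\le D_f(v,x_n)+\delta_n-\alpha\langle Ay_n,y_n-v\rangle-\eta\,[D_f(y_n,x_n)+D_f(x_{n+1},y_n)].$$
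Taking $v\in VI(C,A)$ shows that $\{x_n\}$ is bounded and that the terms in brackets are summable. Hence (P1) and (P2) hold, and $y_{n+1}-y_n\to0$. Since the step is constant, (P3) holds as well. Proposition 3.7 completes the proof. □

*Remark 3.11.*

(i) With $E_1=\{0\}$, Theorem 3.8(ii) contains the finite-dimensional case of [10, Theorem 3.5]. In infinite dimensions the two theorems are not comparable. We use (B2) and (B3) in place of the weak continuity of $A$ and $\nabla f$, and we obtain norm convergence.

(ii) Alternative (ii) of Theorem 3.8 holds automatically if $A$ is $L$-Lipschitz on its domain, since then $\alpha_n\ge\min\{\gamma,\mu l/L\}$.

(iii) Some assumption such as (i) or (ii) is needed even without a boundary, so [10, Lemma 3.3] requires an extra hypothesis. To see this, take $E=C=\mathbb R$, $f(x)=\frac12x^2+\frac23|x|^{3/2}$, $Ax=\operatorname{sgn}(x)|x|^{1/4}-1$ and $x_1=0$. The trial point $y>0$ solves $y+\sqrt y=\alpha$. Then $\alpha|Ax_1-Ay|=y^{5/4}+y^{3/4}\ge2y$, and no step satisfies (3.2).

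(iv) The implication from $x_{n_k}\to\bar x$ to $D_f(\bar x,x_{n_k})\to0$ in Lemma 3.6 is a form of Bregman reciprocity. Its connection with polyhedrality is known; see [17]. The step that removes uniqueness and paramonotonicity is (3.16).

## 4 Illustrations

The examples in this section are analytical.

*Example 4.1.* Let $E=E_1=\mathbb R^d$ with the $\ell^1$ norm. Let $X=C$ be a polytope in $\{x\ge0:\sum x_i\le1\}$ that contains a point with positive coordinates. The entropy $f(x)=\sum x_i\log x_i$ satisfies (F2) and (F3), is log-Lipschitz on $C$, and is smooth on $U$.

For continuous $A$, solutions exist by compactness. Theorem 3.8 thus gives convergence for every continuous monotone operator and every Dini continuous pseudo-monotone operator. On the simplex the iteration reads
$$y_{n,i}=\frac{x_{n,i}e^{-\alpha_n(Ax_n)_i}}{\sum_jx_{n,j}e^{-\alpha_n(Ax_n)_j}},\qquad x_{n+1,i}=\frac{x_{n,i}e^{-\alpha_n(Ay_n)_i}}{\sum_jx_{n,j}e^{-\alpha_n(Ay_n)_j}} .$$
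This covers the problem in [10, Example 4.3], with the convex choice of sign for the entropy. After rescaling, it also covers every $C^1$ convex–concave game on a product of two simplices.

For the Tsallis kernel $f(x)=-\sum x_i^\sigma/(\sigma(1-\sigma))$ with $0<\sigma<1$, we obtain convergence for continuous monotone operators and for $\nu$-Hölder pseudo-monotone operators with $\nu>1-\sigma$.

*Example 4.2.* Let $C_0$ be a nonempty closed convex subset of a Hilbert space $H$. Let $F:H\to H$ be monotone, uniformly continuous on bounded sets, and of class $(S)_+$. Given a bounded linear map $K:H\to\mathbb R^m$ and $b\in\mathbb R^m$, the multiplier system for the constraints $Ku\le b$ is the VI with
$$C=C_0\times\mathbb R^m_+,\qquad A(u,z)=(Fu+K^*z,\ b-Ku).$$
The operator $A$ is monotone, and it is of class $(S)_+$ because $K$ has finite rank. Take $X=E$ and
$$f(u,z)=\tfrac12\|u\|^2+\sum_j\left(z_j\log z_j+\tfrac12z_j^2\right).$$
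If the system is solvable, Algorithm 3.1 converges in norm to a solution. The multipliers need not be unique or strictly complementary.

*Example 4.3.* For the Euclidean kernel in finite dimensions, pseudo-monotonicity can be replaced by the requirement that every solution be a Minty solution [6]. We show that this fails for the entropy.

Regard $\mathbb C$ as $\mathbb R^2$ and use the Euclidean norm. Let
$$X=C=\mathbb C\times[0,1]^5,\qquad f(u,z)=\tfrac12|u|^2+\sum_{j=0}^4z_j\log z_j .$$
Put $\psi_0(u)=1$ and $\psi_j(u)=2+4\operatorname{Re}(i^ju)$ for $1\le j\le4$. With $q=\sum_j\psi_j(u)z_j$ and $q_-=\max\{-q,0\}$, define
$$A(u,z)=\big(i(|u|^2-1)u+4q_-u,\ \psi(u)\big).$$
This operator is Lipschitz on bounded sets. If $q<0$, then $|u|>\frac12$. Hence $\langle A(u,z),(u,z)\rangle=4q_-|u|^2+q\ge0$ on $C$, so $0$ is a Minty solution.

At any solution, the first component of $A$ vanishes, and $z$ minimizes $q(u,\cdot)$ on the cube. Thus either $u=0$, which forces $z=0$, or $|u|=1$ and $q\ge0$. The latter is impossible, because $\min_j\psi_j(u)\le2-2\sqrt2<0$ on the unit circle. Therefore $VI(C,A)=\{0\}$.

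Let $L$ be a Lipschitz constant of $A$ on $C\cap\{|u|\le2\}$, and let $\gamma\le\min\{1/120,\mu/L\}$. Start from
$$u_1=\sqrt2,\qquad z_{1,0}=\tfrac12,\qquad z_{1,j}=\tfrac12e^{-17}\quad(1\le j\le4).$$
We first run the iteration with step $\gamma$, ignoring the term $q_-$ and the bounds $z_j\le1$. We then check that this is the actual run.

Write $h_n=|u_n|^2-1$, $a_n=\gamma h_n$ and $b_n=a_n+\gamma a_n^2(1+h_n)$. The first components of $y_n$ and $x_{n+1}$ are
$$\tilde u_n=(1-ia_n)u_n,\qquad u_{n+1}=u_n-ib_n\tilde u_n=(1-a_nb_n-ib_n)u_n .$$
If $0<h_n\le1$, then $a_n\le b_n\le1.1a_n$, and so
$$0<h_n-5\gamma^2h_n^2\le h_{n+1}\le h_n .$$
By induction, $1<|u_n|\le\sqrt2$ and $|\tilde u_n|\le2$ for all $n$. Moreover, $b_n$ is nonincreasing and $1/b_n\le1/\gamma+10\gamma n$. Summation by parts gives
$$\Big|\sum_{k=1}^n\tilde u_k\Big|=\Big|\sum_{k=1}^n\frac{u_{k+1}-u_k}{b_k}\Big|\le\frac{3}{b_n}\le\frac3\gamma+30\gamma n .$$
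Consequently $z_{n+1,0}=\frac12e^{-\gamma n}$, and for $j\ge1$,
$$z_{n+1,j}=z_{1,j}\exp\Big(-\gamma\sum_{k=1}^n\psi_j(\tilde u_k)\Big)\le z_{1,j}\,e^{12-2\gamma n+120\gamma^2n}\le e^{-5}z_{n+1,0}.$$

Since $\psi_j\ge-6$ for $|u|\le2$, passing from $x_n$ to $y_n$ multiplies $z_j/z_0$ by at most $e^{7\gamma}\le e$. At every $x_n$ and $y_n$ we therefore have $z_j\le\frac12$ for all $j$, and $q\ge(1-24e^{-4})z_0>0$. The ignored term and bounds are thus inactive, and the first trial always passes (3.2).

It follows that Algorithm 3.1 stays at distance greater than $1$ from the only solution. All the hypotheses of Theorem 3.8 hold except pseudo-monotonicity.

## 5 Conclusion

Under (F1)–(F3) and (B1)–(B4), and when $\nabla f$ is locally Lipschitz on $U$, the method of [10] converges in norm for kernels that are steep on a finite-dimensional polyhedral factor. It needs no anchor, no averaging and no lower bound on the stepsizes.

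The result is qualitative. Related entropic methods are known to converge arbitrarily slowly even on small matrix games [5]. Our proof does not cover the following cases:

- merely continuous pseudo-monotone operators with a steep kernel;
- kernels that are infinite on the boundary;
- curved steep boundaries, such as that of the set of density matrices;
- weak convergence in infinite dimensions without (B3).

## References

1. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
2. Censor, Y., Iusem, A.N., Zenios, S.A.: An interior point method with Bregman functions for the variational inequality problem with paramonotone operators. Math. Program. **81**, 373–400 (1998)
3. Chen, H., Fan, J., So, A.M.-C.: A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536 (2026)
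4. Chen, H., So, A.M.-C.: On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035 (2026)
5. Cai, Y., Farina, G., Grand-Clément, J., Kroer, C., Lee, C.-W., Luo, H., Zheng, W.: Fast last-iterate convergence of learning in games requires forgetful algorithms. In: NeurIPS (2024)
6. Dang, C.D., Lan, G.: On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. Comput. Optim. Appl. **60**, 277–310 (2015)
7. Daskalakis, C., Panageas, I.: Last-iterate convergence: zero-sum games and constrained min-max optimization. In: ITCS (2019)
8. Gibali, A.: A new Bregman projection method for solving variational inequalities in Hilbert spaces. Pure Appl. Funct. Anal. **3**, 403–415 (2018)
9. Hsieh, Y.-G., Antonakopoulos, K., Mertikopoulos, P.: Adaptive learning in continuous games: optimal regret bounds and convergence to Nash equilibrium. In: COLT (2021)
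10. Jolaoso, L.O., Aphane, M.: Weak and strong convergence Bregman extragradient schemes for solving pseudo-monotone and non-Lipschitz variational inequalities. J. Inequal. Appl. (2020)
11. Khobotov, E.N.: Modification of the extra-gradient method for solving variational inequalities and certain optimization problems. USSR Comput. Math. Math. Phys. **27**(5), 120–127 (1987)
12. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Èkon. Mat. Metody **12**, 747–756 (1976)
13. Mertikopoulos, P., Lecouat, B., Zenati, H., Foo, C.-S., Chandrasekhar, V., Piliouras, G.: Optimistic mirror descent in saddle-point problems: going the extra (gradient) mile. In: ICLR (2019)
14. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex–concave saddle point problems. SIAM J. Optim. **15**, 229–251 (2004)
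15. Nomirovskii, D.A., Rublyov, B.V., Semenov, V.V.: Convergence of two-step method with Bregman divergence for solving variational inequalities. Cybern. Syst. Anal. **55**, 359–368 (2019)
16. Orabona, F.: Last-iterate convergence of optimistic multiplicative weight update. Preprint (2026). Cited from memory.
17. Pauwels, E.: On the nature of Bregman functions. arXiv:2302.02689 (2023)
18. Popov, L.D.: A modification of the Arrow–Hurwicz method for search of saddle points. Math. Notes **28**, 845–848 (1980)
19. Solodov, M.V., Svaiter, B.F.: An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions. Math. Oper. Res. **25**, 214–230 (2000)
20. Wang, M., Liu, H., Yang, J.: Convergence analysis of the self-adaptive projection method for variational inequalities with non-Lipschitz continuous operators. arXiv:2506.07349 (2025)
21. Wei, C.-Y., Lee, C.-W., Zhang, M., Luo, H.: Linear last-iterate convergence in constrained saddle-point optimization. In: ICLR (2021)
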